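# A Short Proof of False Discovery Control in Support Recovery for Spatially Indexed Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When curves are recorded repeatedly at many sites and their mean changes, one wants to know which sites changed. Song, Liang and Zou (2025) propose a sample-splitting rule for this task, and their main theorem bounds its false discovery proportion by $\alpha+o_p(1)$. We give a short proof that needs no moderate deviation theorem and no analysis of pairs of sites. Exceedance counts are replaced by sums of logistic functions, whose mean and variance follow from one Taylor bound. The proof removes the sparse-correlation assumption and allows $\log p=o(n^{1/3})$. The printed theorem omits two premises, on the change-point estimator and on the discarded principal components. We state both, give checkable sufficient conditions, and show that the conclusion is false if either is deleted.

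## 1. Introduction

### 1.1 Motivation and Background

A network of $p$ weather stations observed for $n$ years yields one curve per station and year. If the mean curves change at an unknown date, one must estimate that date and list the affected stations. Song, Liang and Zou (2025), henceforth SLZ, locate the date with a kernel CUSUM statistic built on functional principal component analysis (FPCA). They select stations by functional symmetrized data aggregation (fSDA), which multiplies evidence from odd and even years and uses the negative products to estimate the number of false discoveries.

Their change-point limit theorems are proved for fixed $p$. The main result, served by nine of their ten lemmas, is their Theorem 4.1: fSDA controls the false discovery proportion (FDP) and its mean (FDR) as $n,p\to\infty$. That theorem is our subject.

### 1.2 Challenges and Connections to Existing Works

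The threshold in fSDA is due to Barber and Candès (2015). The product statistic comes from Zou et al. (2020) and Du et al. (2023), and Chen et al. (2023) use it with odd-even splitting for change-points. The difficulty is to show that large positive and negative null statistics are equally numerous, in relative terms, even when they form a tiny fraction of all sites. Laws of large numbers on the scale $p$, as in Dai et al. (2023) and Guo, Lin and Liu (2026), do not reach this range.

SLZ follow the scheme of Du et al. (2023), which Fan et al. (2025) formulate in general: compare tail probabilities, concentrate the counts, and localize the threshold. They use the moderate deviation theorem of Cao (2007) and the bivariate tail estimate of Cai and Liu (2016). To pass from oracle to estimated statistics, they adapt arguments of Liu (2013) and Zapata et al. (2022). We know of no other proof of their theorem.

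Our variance bound is modeled on the inequality
$$\operatorname{var}\sum_j f_j(Z_j)\le\lambda_{\max}\{\operatorname{corr}(Z)\}\sum_j\operatorname{var}f_j(Z_j)$$
for Gaussian vectors; see Guo and Zhang (2022). For arbitrary statistics, correlations alone cannot justify the threshold (Zhang, 2026). They suffice here because we sum over independent years. Lindeberg's method was used for moderate deviations by Eichelsbacher and Löwe (2017). Test functions whose derivative bounds are stable under small shifts appear in Chernozhukov et al. (2013). We keep two standard devices that SLZ also use: conditioning on one half of the data, and a grid of thresholds.

### 1.3 Our Contributions

- **A shorter proof.** Three elementary lemmas replace the nine lemmas and the four imported arguments. Apart from textbook probability inequalities, we quote only the standard perturbation bound for eigenfunctions.
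- **No sparse-correlation assumption.** Assumption 4.4 of SLZ is unnecessary. Their bound on the covariance spectrum is enough.
- **A larger dimension.** Their condition $p=o\{\exp(n^{1/4})\}$ is relaxed to $\log p=o(n^{1/3})$.
- **A correction.** The theorem as printed is false (Example D.1), so we prove it with two further premises, (E) and (T). Condition (E) limits the principal components beyond the truncation level. The proof of SLZ's Lemma A.4 treats these as light-tailed, although their sub-Gaussian assumption does not cover them. Condition (T) is $\hat\tau-\tau^*=O_p(1)$, which SLZ derive for fixed $p$ and then use for growing $p$. Neither premise can be deleted, but we do not claim that they are the weakest possible.

### 1.4 Organization

Section 2 describes the model, Section 3 treats the change-point, and Section 4 states the theorem. Appendix A lists the lemmas, Appendix B deduces the results, and Appendix C proves the lemmas. The counterexamples in Appendix D are not used in the proofs.

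### 1.5 Notations

We write $\|\cdot\|$ for Euclidean and $L^2(\mathcal T)$ norms, $Z$ for a standard normal variable, and $\ell=\{2\log(2p)\}^{1/2}$. A variable $X$ is sub-Gaussian with proxy $v$ if $\mathbb Ee^{sX}\le e^{vs^2/2}$ for all $s$. The positive constants $c,C$ may change between lines. They never depend on $n$, $p$ or the site.

## 2. The change-point model and FPCA estimators

### 2.1 Weakly separable errors

For $i\le n=2m$ and sites $\mathbf s_1,\dots,\mathbf s_p$, we observe
$$X_{ij}=\mu_j+\Delta_j\,\mathbb I(i>\tau^*)+\varepsilon_{ij}\in L^2(\mathcal T).$$
The rows $(\varepsilon_{ij})_{j\le p}$ are centered and i.i.d., $\tau^*/n\to\theta_0\in(0,1)$, and $\|\Delta_j\|\le C$. Site $j$ is *null* if $\Delta_j=0$.

**Assumption 2.1** (Weak separability). In some orthonormal basis, $\varepsilon_{ij}=\sum_r\xi_{ijr}\psi_r$, with $\mathbb E\,\xi_{ijr}\xi_{ikr'}=0$ for all $j,k$ and $r\ne r'$.

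Let $\Sigma_r$ be the covariance matrix of $(\xi_{1jr})_{j\le p}$, with diagonal entries $\lambda_{r,j}$. Order the basis so that $\lambda_r=p^{-1}\sum_j\lambda_{r,j}$ is nonincreasing. Fix a truncation level $R$.

**Assumption 2.2** (Spectrum). For $r\le R$, we have $\lambda_r-\lambda_{r+1}\ge c$, and the eigenvalues of $\Sigma_r$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$.

**Assumption 2.3** (Moments). We have $\mathbb E\|\varepsilon_{1j}\|^4\le C$. For $r\le R$, the variable $\lambda_{r,j}^{-1/2}\xi_{1jr}$ is sub-Gaussian with a fixed proxy $\gamma^2$.

**Assumption 2.4** (Dimension). $\log p=o(n^{1/3})$.

These correspond to Assumptions 2.1–2.4, 4.1 and 4.2 of SLZ. As in their proofs, the bounds on shifts, moments and gaps are uniform in $p$. The first additional premise is
$$B^2:=\mathbb E\max_{j\le p}\|\varepsilon_{1j}\|^2=o(n/\ell^4).\tag{E}$$

**Remark 1.** Condition (E) is automatic if $p\log^4p=o(n^2)$, since fourth moments give $B^2\le C\sqrt p$. It holds throughout the range of Assumption 2.4 if the sub-Gaussian condition holds for all $r$, since (C.1) below then gives $B^2\le C\ell^2$.

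### 2.2 FPCA by differencing

The following definitions apply to the whole sample ($N=n$) and to its odd and even halves ($N=m$), each relabeled $1,\dots,N$. With $D_{ij}=X_{i+1,j}-X_{ij}$, put
$$\hat H=\frac1{2p(N-1)}\sum_{i<N}\sum_jD_{ij}\otimes D_{ij},\qquad q_j(f)^2=\frac1{2(N-1)}\sum_{i<N}\langle D_{ij},f\rangle^2 .$$
Let $\hat\psi_r$ be the $r$th unit eigenfunction of $\hat H$, with the usual convention $\langle\hat\psi_r,\psi_r\rangle\ge0$. Set $\hat\lambda_{r,j}=q_j(\hat\psi_r)^2$. The true and estimated standardized scores of a curve $f$ are
$$\Pi_jf=\big(\lambda_{r,j}^{-1/2}\langle f,\psi_r\rangle\big)_{r\le R},\qquad \hat\Pi_jf=\big(\hat\lambda_{r,j}^{-1/2}\langle f,\hat\psi_r\rangle\big)_{r\le R}.$$
The standardized shift is $\delta_j=\Pi_j\Delta_j$.

## 3. Change-point estimation based on FPCA

Let $K_{jk}=K_h(\mathbf s_j-\mathbf s_k)$ be nonrandom, symmetric, nonnegative kernel weights with positive row sums. Define
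$$\hat\eta_j(\tau)=N^{-1/2}\,\hat\Pi_j\sum_{i\le N}\{\tau/N-\mathbb I(i\le\tau)\}X_{ij}.$$
SLZ use the opposite sign, which cancels in all products. They estimate $\tau^*$ from the whole sample by
$$\hat\tau=\arg\max_{1\le\tau<n}Q(\tau),\qquad Q(\tau)=\sum_{j,k}K_{jk}\,\hat\eta_j(\tau)^{\rm T}\hat\eta_k(\tau).\tag{3.1}$$
Our theorem applies to this or any other estimator that satisfies
$$\hat\tau-\tau^*=O_p(1).\tag{T}$$
The estimator may depend on all the data.

**Proposition 3.1.** *Under Assumptions 2.1–2.4 and (E), the estimator (3.1) satisfies (T) whenever*
$$\sum_{j,k}K_{jk}\,\delta_j^{\rm T}\delta_k\ \ge\ c\sum_{j,k}K_{jk}\big(\|\Delta_j\|+n^{-1/2}\big).\tag{3.2}$$

For a fixed model with fixed $p$, condition (3.2) says only that its left side is positive. This is the inequality $g_R^*>0$ on which SLZ's proof of their Corollary 3.1 rests. Proposition 3.1 therefore reproves that result and extends it to growing $p$.

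## 4. Support recovery based on sample splitting

### 4.1 Ranking statistics and threshold

Compute $\hat\eta_j^O$ from the odd half cut at $\lceil\hat\tau/2\rceil$, and $\hat\eta_j^E$ from the even half cut at $\lfloor\hat\tau/2\rfloor$. Put
$$\tilde\eta_j^E=\frac{\sum_kK_{jk}\hat\eta_k^E}{\sum_kK_{jk}},\qquad W_j=(\hat\eta_j^O)^{\rm T}\tilde\eta_j^E .$$
Call $t>0$ *admissible* if
$$1+\#\{j:W_j\le-t\}\le\alpha\,\big(\#\{j:W_j\ge t\}\vee1\big).$$
Let $L$ be the infimum of the admissible values, with $\inf\emptyset=\infty$. The selected set is $\mathcal M=\{j:W_j\ge L\}$. As usual, a zero statistic is never selected; this matters only if $L=0$. The FDP is the number of null sites in $\mathcal M$ divided by $|\mathcal M|\vee1$.

### 4.2 An intuitive explanation of the proof

Given the even half, a null $W_j/\|\tilde\eta_j^E\|$ is nearly a normalized sum of independent variables. We count its exceedances with the logistic function, whose derivatives are bounded by the function itself. Taylor errors are therefore relative errors, however far out the threshold lies.

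The effect of one year on the smoothed count is, to first order, linear in that year's scores. Its variance is thus controlled by the covariance spectrum, and joint tail probabilities never arise.

### 4.3 Theoretical property

**Assumption 4.1** (Signals). There is a nonrandom set $\beta_p$ of $b_p\to\infty$ sites with $\min_{j\in\beta_p}\sqrt n\|\delta_j\|/\ell\to\infty$.

**Assumption 4.2** (Bandwidth). If $K_{jk}>0$, then $\sqrt n\|\delta_k-\delta_j\|\le C\ell$.

These are Assumptions 4.3 and 4.5 of SLZ. As in their proof, the neighbors of a site are those that receive kernel weight.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.4, 4.1 and 4.2 hold, together with (E) and (T). For every $\alpha\in(0,1)$, as $n,p\to\infty$,*
$$\mathrm{FDP}\le\alpha+o_p(1),\qquad\limsup\mathrm{FDR}\le\alpha,\qquad\Pr(\beta_p\subseteq\mathcal M)\to1 .$$

The first two conclusions are those of SLZ's Theorem 4.1. The third gives their Corollary 4.1.

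## Appendix A. Main Lemmas

The first lemma contains all that we need about FPCA.

**Lemma A.1.** *Under Assumptions 2.1–2.4 and (E), the following hold for the whole sample and for each half.*

*(a) Uniformly in $j$ and $f\in L^2(\mathcal T)$,*
$$\|(\hat\Pi_j-\Pi_j)f\|\le o_p(\ell^{-2})\|\Pi_jf\|+O_p(n^{-1/2})\|f\|.$$

*(b) Let $T_j=\sum_iw_i\varepsilon_{ij}$, with nonrandom weights satisfying $\sum_iw_i^2=1$. Then*
$$\max_j\|\Pi_jT_j\|=O_p(\ell),\qquad\max_j\|(\hat\Pi_j-\Pi_j)T_j\|=o_p(1/\ell).$$

The other two lemmas share the following setting. Let $Y_1,\dots,Y_m$ be independent centered random vectors with at most $p$ coordinates. Each coordinate has variance one and is sub-Gaussian with proxy $C_0$. Each covariance matrix has eigenvalues at most $\kappa$. Put $S=\sum_iw_iY_i$, where $\sum_iw_i^2=1$ and $w_i^2\le C_0/m$. Let $a=a_m\ge1$ satisfy $a^6/m\to0$. Constants depend only on $C_0$ and $\kappa$.

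**Lemma A.2.** *Let $f_j:\mathbb R\to(0,1]$ be smooth, with $|f_j^{(s)}|\le(2a)^sf_j$ for $s=1,2,3$. For large $m$, the sum $F=\sum_jf_j(S_j)$ satisfies*
$$\mathbb EF=\{1+O(a^3/\sqrt m)\}\sum_j\mathbb Ef_j(Z),\qquad\operatorname{var}F\le C\,\mathbb EF+C\frac{a^4}m(\mathbb EF)^2 .$$

Write $\sigma(x)=1/(1+e^{-x})$ for the logistic function.

**Lemma A.3.** *Suppose also that $a/\ell\to\infty$, and let $b\to\infty$. For numbers $v_j>0$, define the continuous function $G(t)=\sum_j\mathbb E\,\sigma\{a(Z-tv_j)\}$. Then*
$$\sup_{t\ge0}\ \sup_{\|e\|_\infty\le1/a}\frac{\big|\#\{j:S_j+e_j\ge tv_j\}-G(t)\big|}{G(t)+b}=o_p(1),$$
*uniformly over the $v_j$ and the permitted laws of the $Y_i$.*

## Appendix B. Technical Details

### B.1 Proof of Theorem 4.1

*Step 1: a nonrandom cut.* For any of the failure events in question,
$$\Pr(\text{failure at }\hat\tau)\le\Pr(|\hat\tau-\tau^*|>d)+\sum_{|\tau-\tau^*|\le d}\Pr(\text{failure at }\tau).$$
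Let $n\to\infty$ and then $d\to\infty$. By (T), it suffices to treat a nonrandom cut $\tau=\tau^*+O(1)$. The statistics from the two halves are then independent.

In a half cut at $\nu$, put
$$w_i=\frac{\nu/m-\mathbb I(i\le\nu)}{\{\nu(m-\nu)/m\}^{1/2}}.$$
Then $\sum_iw_i=0$, $\sum_iw_i^2=1$ and $w_i^2\le C/m$. Multiplying all $W_j$ by one positive number leaves $\mathcal M$ unchanged. We may therefore rescale each half so that
$$\hat\eta_j=\hat\Pi_j(g\Delta_j+T_j),\qquad T_j=\sum_iw_i\varepsilon_{ij}.$$
Here $g$ is the sum of the weights after the true change, so $g\sim g_0:=\{m\theta_0(1-\theta_0)\}^{1/2}$.

*Step 2: the strong signals are selected.* Put $x_j=g_0\delta_j$. Lemma A.1 gives, in both halves and uniformly in $j$,
$$\|\hat\eta_j-x_j\|\le o_p(1)\|x_j\|+O_p(\ell).$$
By Assumption 4.2, the average $\tilde\eta_j^E$ obeys the same bound. Now apply the identity
$$2(x+e)^{\rm T}(x+e')=\|x\|^2+\|x+e+e'\|^2-\|e\|^2-\|e'\|^2 .$$
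With probability tending to one, it gives $W_j\ge\|x_j\|^2/4-\Lambda$ for all $j$, where $0\le\Lambda=O_p(\ell^2)$.

Take $t=\Lambda+1$. With probability tending to one, no $W_j$ is at most $-t$, and Assumption 4.1 gives $W_j\ge t$ throughout $\beta_p$. Since $b_p\to\infty$, this $t$ is admissible. Hence $\Pr(\beta_p\subseteq\mathcal M)\to1$.

*Step 3: the null counts are symmetric.* Condition on the even half, and let $J$ be the set of null sites with $\tilde\eta_j^E\ne0$. For $j\in J$, put $v_j=1/\|\tilde\eta_j^E\|$ and $u_j=v_j\tilde\eta_j^E$. With $i$ ranging over the odd half, put $Y_{ij}=u_j^{\rm T}\Pi_j\varepsilon_{ij}$.

Since $\|u_j\|=1$, weak separability gives $\operatorname{var}Y_{ij}=1$. It also gives, for every $y\in\mathbb R^J$,
$$\operatorname{var}\sum_jy_jY_{ij}=\sum_{r\le R}\operatorname{var}\sum_jy_ju_{jr}\lambda_{r,j}^{-1/2}\xi_{ijr}\le\frac{c_2}{c_1}\|y\|^2 .$$
By Hölder's inequality, $Y_{ij}$ is sub-Gaussian with proxy $R\gamma^2$. Moreover,
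$$v_jW_j=S_j+e_j,\qquad S_j=\sum_iw_iY_{ij},\qquad e_j=u_j^{\rm T}(\hat\Pi_j-\Pi_j)T_j .$$

We have $\ell^6/m\to0$, and $\|e\|_\infty=o_p(1/\ell)$ by Lemma A.1(b). Choose a nonrandom $a$ with $a/\ell\to\infty$ so slowly that $a^6/m\to0$ and $\Pr(\|e\|_\infty>1/a)\to0$.

Apply Lemma A.3 to $S$ and to $-S$, which share the same $G$. Writing $V^\pm(t)=\#\{j\in J:\pm W_j\ge t\}$, we obtain $\zeta=o_p(1)$ such that
$$|V^\pm(t)-G(t)|\le\zeta\{G(t)+b_p\}\qquad\text{for all }t\ge0.\tag{B.1}$$

*Step 4: conclusion.* With probability tending to one, $|\mathcal M|\ge b_p$ and $\zeta<1$. Every admissible $t$ then has $V^-(t)\le\alpha|\mathcal M|$, so (B.1) gives
$$(1-\zeta)G(t)\le(\alpha+\zeta)|\mathcal M|.$$
By continuity this also holds at $t=L$. Every selected null site is counted by $V^+(L)$. A second use of (B.1) yields
$$\mathrm{FDP}\le\frac{(1+\zeta)(\alpha+\zeta)}{1-\zeta}+\zeta=\alpha+o_p(1).$$
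The FDR bound follows because $\mathrm{FDP}\le1$. ∎

### B.2 Proof of Proposition 3.1

We use the classical Hájek–Rényi argument at each site. Write $\sqrt n\,\hat\eta_j(\tau)=\hat\Pi_j(g_\tau\Delta_j+T_{\tau j})$, where
$$g_\tau=\min(\tau,\tau^*)-\tau\tau^*/n,\qquad T_{\tau j}=\sum_i\{\tau/n-\mathbb I(i\le\tau)\}\varepsilon_{ij}.$$
Then $g_{\tau^*}-g_\tau\ge c|\tau-\tau^*|$ and $g_{\tau^*}+g_\tau\ge cn$. Factoring a difference of squares gives, for $\tau\ne\tau^*$,
$$\frac{n\{Q(\tau^*)-Q(\tau)\}}{g_{\tau^*}^2-g_\tau^2}=\sum_{j,k}K_{jk}\{\hat\Pi_j(\Delta_j+x_{\tau j})\}^{\rm T}\hat\Pi_k(\Delta_k+y_{\tau k}),\tag{B.2}$$
where
$$x_{\tau j}=\frac{T_{\tau^*j}-T_{\tau j}}{g_{\tau^*}-g_\tau},\qquad y_{\tau j}=\frac{T_{\tau^*j}+T_{\tau j}}{g_{\tau^*}+g_\tau}.$$

Fix $d$. Let $\bar x_j$ and $\bar y_j$ be the largest norms of these two curves over $|\tau-\tau^*|\ge d$. Doob's inequality for partial sums gives $\mathbb E\bar y_j^2\le C/n$. Applied to the reversed martingales of running averages on either side of $\tau^*$, it gives $\mathbb E\bar x_j^2\le C/d$.

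Put $\Gamma=\sum_{j,k}K_{jk}(\|\Delta_j\|+n^{-1/2})$. By Lemma A.1(a), with probability tending to one, (B.2) differs from $\sum_{j,k}K_{jk}\delta_j^{\rm T}\delta_k$ by at most
$$o_p(\Gamma)+C\sum_{j,k}K_{jk}\big(\|\Delta_j\|\bar y_k+\bar x_j\|\Delta_k\|+\bar x_j\bar y_k\big)$$
for all such $\tau$. The last sum has expectation at most $C\Gamma/\sqrt d$.

By (3.2) and Markov's inequality, (B.2) is positive for all $|\tau-\tau^*|\ge d$, except with probability at most $C/\sqrt d+o(1)$. This proves (T). ∎

## Appendix C. Proofs for the lemmas

### C.1 Proof of Lemma A.1

(a) The operator $\hat H$ is an average over $i$ of 1-dependent terms whose Hilbert–Schmidt norms have bounded second moments. All but one have mean $H=\sum_r\lambda_r\psi_r\otimes\psi_r$. Hence $\mathbb E\|\hat H-H\|_{HS}^2=O(1/n)$.

The standard perturbation bound (Bosq, 2000, Lemma 4.3) states that, with $\lambda_0=\infty$,
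$$\|\hat\psi_r-\psi_r\|\le\frac{2\sqrt2\,\|\hat H-H\|_{HS}}{\min(\lambda_{r-1}-\lambda_r,\ \lambda_r-\lambda_{r+1})}.$$
Thus $\|\hat\psi_r-\psi_r\|=O_p(n^{-1/2})$ for $r\le R$. Since $q_j$ is a seminorm,
$$\max_j|q_j(\hat\psi_r)-q_j(\psi_r)|\le\|\hat\psi_r-\psi_r\|\Big\{\frac1{N-1}\sum_i\max_j\|D_{ij}\|^2\Big\}^{1/2}=O_p(B/\sqrt n).$$

The variables $\langle D_{ij},\psi_r\rangle^2/2$ are uniformly sub-exponential. For each $j$, all but at most one have mean $\lambda_{r,j}$. Bernstein's inequality, applied separately to odd and even $i$, bounds the probability that their average deviates from its mean by $x\le1$ by $4e^{-cnx^2}$. A union bound gives $\max_j|q_j(\psi_r)^2-\lambda_{r,j}|=O_p(\ell/\sqrt n)$. Consequently,
$$\max_j|\hat\lambda_{r,j}^{1/2}-\lambda_{r,j}^{1/2}|=O_p\{(B+\ell)/\sqrt n\}=o_p(\ell^{-2}).$$
This proves (a), because $\lambda_{r,j}\ge c_1$ and the $r$th coordinate of $(\hat\Pi_j-\Pi_j)f$ is
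$$\{(\lambda_{r,j}/\hat\lambda_{r,j})^{1/2}-1\}(\Pi_jf)_r+\hat\lambda_{r,j}^{-1/2}\langle f,\hat\psi_r-\psi_r\rangle .$$

(b) We use a standard maximal inequality. Suppose that each of $V_1,\dots,V_p$ has sub-Gaussian coordinates in an orthonormal basis, with proxies summing to at most $v$. Then
$$\mathbb E\max_j\|V_j\|^2\le2v\ell^2.\tag{C.1}$$
Indeed, a coordinate $X$ with proxy $s$ satisfies
$$\mathbb Ee^{X^2/(4s)}=\mathbb Ee^{XZ/\sqrt{2s}}\le\mathbb Ee^{Z^2/4}=\sqrt2$$
for an independent $Z$. Convexity gives $\mathbb Ee^{\|V_j\|^2/(4v)}\le\sqrt2$. Summing over $j$ and using Jensen's inequality gives (C.1).

The choice $V_j=\Pi_jT_j$ proves the first claim. Next let $\rho_i$ be independent random signs. Given the errors, (C.1) applies to $\sum_i\rho_iw_i\varepsilon_{ij}$ with $v=\sum_iw_i^2\max_j\|\varepsilon_{ij}\|^2$. Symmetrization therefore gives $\mathbb E\max_j\|T_j\|^2\le8B^2\ell^2$. By (a) and (E),
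$$\max_j\|(\hat\Pi_j-\Pi_j)T_j\|=o_p(1/\ell)+O_p(B\ell/\sqrt n)=o_p(1/\ell).\qquad∎$$

### C.2 Proof of Lemma A.2

Let $f=f_j$. The bound on $f'$ implies $f(x+y)\le f(x)e^{2a|y|}$. For large $m$ we have $2a|w_i|\le1$, so Taylor's formula gives, for $s=2,3$,
$$\Big|f(x+w_iy)-\sum_{k<s}\frac{f^{(k)}(x)}{k!}(w_iy)^k\Big|\le C\Big(\frac a{\sqrt m}\Big)^sf(x)\,|y|^se^{|y|}.\tag{C.2}$$
The factor $|y|^se^{|y|}$ has bounded second moment when $y$ is $Y_{ij}$ or $Z$. For either choice, the case $s=2$ gives
$$\mathbb Ef(x+w_iy)\ge f(x)/2.\tag{C.3}$$

*The mean.* The first two moments of $Y_{ij}$ and $Z$ agree. The case $s=3$ of (C.2), together with (C.3), gives uniformly in $x$
$$\mathbb Ef(x+w_iY_{ij})=\{1+O(a^3m^{-3/2})\}\,\mathbb Ef(x+w_iZ).$$
Replace $Y_{1j},\dots,Y_{mj}$ one at a time by independent standard normal variables, taking $x$ to be the sum of the other terms. The $m$ factors multiply to $1+O(a^3/\sqrt m)$. Now sum over $j$.

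*The variance.* Let $\mathbb E_i$ be expectation given $Y_1,\dots,Y_i$, and write $\|X\|_i=(\mathbb E_{i-1}X^2)^{1/2}$. Consider the martingale differences $d_{ij}=(\mathbb E_i-\mathbb E_{i-1})f_j(S_j)$.

Expand $f_j(S_j)$ to first order about $U_{ij}=S_j-w_iY_{ij}$, which does not involve $Y_i$. The constant term drops out, leaving
$$d_{ij}=\phi_{ij}Y_{ij}+r_{ij},\qquad\phi_{ij}=w_i\,\mathbb E_{i-1}f_j'(U_{ij}).$$
By (C.2) with $s=2$, and then (C.3),
$$\|r_{ij}\|_i\le C\frac{a^2}m\mathbb E_{i-1}f_j(U_{ij})\le C\frac{a^2}m\mathbb E_{i-1}f_j(S_j).$$
Hence $r_i:=\sum_j\|r_{ij}\|_i\le C(a^2/m)\mathbb E_{i-1}F$.

The coefficients $\phi_{ij}$ are known at time $i-1$, and $|\phi_{ij}|=\|\phi_{ij}Y_{ij}\|_i\le\|d_{ij}\|_i+\|r_{ij}\|_i$. The spectral bound therefore gives
$$\Big\|\sum_jd_{ij}\Big\|_i\le\sqrt\kappa\Big(\sum_j\phi_{ij}^2\Big)^{1/2}+r_i\le\sqrt\kappa\Big(\sum_j\|d_{ij}\|_i^2\Big)^{1/2}+(1+\sqrt\kappa)r_i .$$
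Square, take expectations and sum over $i$. Martingale differences are orthogonal, so
$$\operatorname{var}F\le2\kappa\sum_j\operatorname{var}f_j(S_j)+C\frac{a^4}m\mathbb EF^2 .$$
The sum on the right is at most $\mathbb EF$, because $0<f_j\le1$. Finally write $\mathbb EF^2=\operatorname{var}F+(\mathbb EF)^2$ and absorb the variance term, using $a^4/m\to0$. ∎

### C.3 Proof of Lemma A.3

If $|e|\le1$, then
$$|\mathbb I(x+e\ge0)-\sigma(x)|\le4\{\sigma(x)-\sigma(x)^2\}.$$
Indeed, $\sigma(x)\ge1/4$ when the indicator is one, and $1-\sigma(x)\ge1/4$ when it is zero. Define
$$F_k(t)=\sum_j\sigma\{a(S_j-tv_j)\}^k,\qquad k=1,2.$$
The count in the lemma is within $4\{F_1(t)-F_2(t)\}$ of $F_1(t)$. It thus suffices to prove that both $F_k(t)$ equal $G(t)+o_p(1)\{G(t)+b\}$, uniformly in $t$. Lemma A.2 applies to both, since $\sigma'=\sigma-\sigma^2$ gives $|\sigma^{(s)}|\le\sigma$ for $s\le3$.

*The means.* Gaussian integration by parts gives, for every $x$,
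$$a\,\mathbb E\sigma'\{a(Z-x)\}=\mathbb E\big[Z\sigma\{a(Z-x)\}\big]\le\ell\,\mathbb E\sigma\{a(Z-x)\}+1/p,$$
because $\mathbb E\{Z\,\mathbb I(Z>\ell)\}\le e^{-\ell^2/2}\le1/p$. Replacing $\sigma$ by $\sigma^2$ in $G(t)$ therefore changes it by at most $\{\ell G(t)+1\}/a$. By Lemma A.2,
$$\mathbb EF_k(t)=G(t)+o(1)\{G(t)+1\}\qquad\text{uniformly in }t.$$

*The fluctuations.* Fix $k$ and $\epsilon\in(0,1)$. The function $\mu(t)=\mathbb EF_k(t)$ is continuous and decreases to zero from $\mu(0)\le p$. Choose $0=t_0<t_1<\cdots$ with $\mu(t_l)=(1+\epsilon)^{-l}\mu(0)$, stopping as soon as $\mu(t_l)\le\epsilon b$. There are at most $C_\epsilon\ell^2$ points.

By Chebyshev's inequality and Lemma A.2, the probability that $|F_k-\mu|>\epsilon(\mu+b)$ at some grid point is at most
$$\frac C{\epsilon^2}\sum_l\Big[\frac{\mu(t_l)}{\{\mu(t_l)+b\}^2}+\frac{a^4}m\Big]\le C_\epsilon\Big(\frac1b+\frac{a^4\ell^2}m\Big)\to0 .$$
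Outside this event, monotonicity of $F_k$ gives $|F_k-\mu|\le3\epsilon(\mu+b)$ between grid points. Beyond the last point, both $F_k$ and $\mu$ lie in $[0,3\epsilon b]$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

## Appendix D. Additional results: neither premise can be deleted

Both examples have $R=1$ and $\mu_j=0$. We specify the variables at the sites. Smooth bumps with small disjoint supports extend them to square-integrable fields with smooth means and continuous covariances.

### Example D.1: all printed hypotheses of SLZ and (E) hold, but FDR control fails

*Construction.* Let $\tau^*=n/2$. Place the sites in $q=n^2$ widely separated collinear triples with spacing $0.6h$. Take a smooth kernel that is constant up to radius $0.6h$ and vanishes beyond $h$. Up to a common factor, which we drop, its matrix has blocks
$$A=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}.$$

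Set $\Delta_j=\psi_1$ on $\lfloor\sqrt n\rfloor$ triples and $\Delta_j=0$ elsewhere. Let $\varepsilon_{ij}=\xi_{ij}\psi_1$, where a triple's score vector in year $i$ is
$$\boldsymbol\xi_i=\boldsymbol\chi_i+3V_i\rho_i(1,-1,1)^{\rm T}.$$
Each coordinate of $\boldsymbol\chi_i$ equals $2$ with probability $1/5$ and $-1/2$ otherwise. The variable $\rho_i$ is a random sign, and $V_i$ is Bernoulli$(1/2)$. All these variables are independent, and only $V_i$ is shared between triples.

The scores are bounded and have variance $11/2$. The eigenvalues of $\Sigma_1$ are $1$ and $29/2$. Distinct triples are uncorrelated, so SLZ's dependence assumption holds with $l_p=3$. Shifts are constant on triples. Thus all their hypotheses hold, as does (E).

*The estimator (3.1).* Put $d=\min(\tau,n-\tau)$ and $c_i=\tau/n-\mathbb I(i\le\tau)$. Let $y_i=\mathbb E(\boldsymbol\xi_i^{\rm T}A\boldsymbol\xi_i\mid V_i)=3-9V_i$.

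Given all the $V_i$, the vectors $z=\sum_ic_i\boldsymbol\xi_i$ are independent across triples. The form $z^{\rm T}Az$ has conditional mean $g(\tau)=\sum_ic_i^2y_i$ and conditional variance $O(d^2)$. Since $n/q\to0$, Chebyshev's inequality and a union bound show that its average over triples is $g(\tau)+o_p(d)$, uniformly in $\tau$. The average of $\|z\|^2$ is likewise $O_p(d)$.

By Lemma A.1, $\hat\lambda_{1,j}\to11/2$ uniformly in probability. The shifted triples contribute $O(\sqrt n\,d^2/q)=o(d)$. Hence
$$\frac{11n}{2q}Q(\tau)=g(\tau)+o_p(d)\qquad\text{uniformly in }\tau.$$

Let $\mathcal E$ be the event that $V_1=V_2=0$ and
$$\sum_{i=3}^\tau(y_i+1)\le0\quad(3\le\tau\le n/2),\qquad\sum_{i>\tau}(y_i+1)\le0\quad(n/2\le\tau<n).$$
The two random walks are independent and have negative drift. Therefore $\Pr(\mathcal E)\ge\pi_0$ for an absolute constant $\pi_0>0$. On $\mathcal E$ we have $\sum_{i\le n}y_i\le8-n$. With $x=\tau/n$,
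$$g(\tau)=(1-2x)\sum_{i\le\tau}y_i+x^2\sum_{i\le n}y_i .$$
This identity and its mirror image give, on $\mathcal E$:

- $g(1)\to3$ and $g(2)\to6$;
- $g(\tau)\le(1-x)(8-\tau)$ for $3\le\tau\le n/2$;
- $g(\tau)\le2-d/2$ for $\tau\ge n/2$.

Thus $g(\tau)\le6-d/3$ for every $\tau\ne2$ when $n$ is large. So $\hat\tau=2$ on $\mathcal E$, apart from probability $o(1)$.

*The selection.* When $\hat\tau=2$, each half is cut after its first observation. On $\mathcal E$, uniformly over null sites,
$$\tfrac{11}2mW_j=\chi_{1j}\bar\chi_{2j}+o_p(1),$$
where $\bar\chi_{2j}\in[-1/2,2]$ is the kernel average. The product is always at least $-1$. By the law of large numbers, it equals $4$ at $cq$ or more null sites with probability tending to one.

Only $O(\sqrt n)$ sites are non-null. The threshold $2$ on this scale is therefore admissible, and $\mathrm{FDP}=1-o_p(1)$ on $\mathcal E$. The FDP conclusion fails for every $\alpha$, and the FDR conclusion fails for $\alpha<\pi_0$. ∎

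### Example D.2: without (E), control can fail even when $\tau^*$ is known

*Construction.* Let $10$ divide $n$ and take $\hat\tau=\tau^*=n/5$. Let $(K_{jk})$ be diagonal. Put $u=\lfloor n^{1/6}\rfloor$ and $p=n^{20u}$, so that $\log p=o(n^{1/4})$. Set $\Delta_j=\psi_1$ at $n$ sites and $\Delta_j=0$ elsewhere. Let
$$\varepsilon_{ij}=U_{ij}\psi_1+\{V_iU_{ij}/2+n^2(I_{ij}-n^{-8})\}\psi_2 .$$
Here $U_{ij}$ and $V_i$ are random signs, $I_{ij}$ is Bernoulli$(n^{-8})$, and all are independent. Every hypothesis of Theorem 4.1 except (E) holds.

*The estimated eigenfunction.* Given the $V_i$, the sites are independent, so $\hat H$ is within $O_p(p^{-1/2})$ of its conditional mean. In each half its diagonal entries tend to $1$ and $1/4$, and
$$\hat H_{12}=\frac1{4(m-1)}\sum_{i<m}(V_i+V_{i+1})+O_p(p^{-1/2}).$$
Thus $\sqrt m\langle\hat\psi_1,\psi_2\rangle$ has a nondegenerate centered normal limit. With probability tending to $1/4$, the number $\omega=n^2\langle\hat\psi_1,\psi_2\rangle$ exceeds $n^{5/4}$ in both halves. We work on this event.

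Call an observation with $I_{ij}=1$ an outlier. Except with probability at most $pn^{-21u}\to0$, every site has fewer than $3u$ outliers in total. Uniformly in $i$ and $j$,
$$\langle\varepsilon_{ij},\hat\psi_1\rangle=\omega I_{ij}+U_{ij}+O_p(n^{-1/2}).$$

*The selection.* Consider a null site with $M$ outliers in a given half. All bounds below are uniform over sites. If $M=0$, Hoeffding's inequality gives $\hat\lambda_{1,j}=1+o_p(1)$ and $|\hat\eta_j|=O_p(\ell)=o_p(u)$.

If $M\ge1$, let $s\ge1$ be the number of jumps of the sequence $(I_{ij})_i$. Since $\omega/n\to\infty$, the outliers dominate both the CUSUM and the variance estimate:
$$-\hat\eta_j=(2/s)^{1/2}\sum_i\{\mathbb I(i\le m/5)-1/5\}I_{ij}+o_p(u).$$
In either case $-\hat\eta_j$ lies between $-\sqrt2M/5$ and $4\sqrt2M/5$, up to $o_p(u)$. Every null site therefore satisfies
$$W_j\ge-\tfrac8{25}M^OM^E-o_p(u^2)\ge-\tfrac{18}{25}u^2-o_p(u^2).$$

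At $\{1+o_p(1)\}n^{4u}$ null sites, the outliers are exactly the first $u$ observations of each half. These sites have $W_j=\tfrac{32}{25}u^2+o_p(u^2)$. Hence $t=u^2$ is admissible, and $\mathrm{FDP}=1-o_p(1)$ on an event whose probability tends to $1/4$. ∎
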